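# Correlated Stochastic Knapsack with a Submodular Objective: Polynomial Time and General Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the correlated stochastic knapsack problem with a monotone lattice-submodular objective and matroid side constraints. Yang, Khuller, Choudhary, Mitra and Mahadik [ESA 2022] gave a pseudo-polynomial time $(1-1/\sqrt e)/2\simeq 0.1967$ approximation. It allows one partition matroid and assumes that rewards grow with sizes. We give a $0.2219$ approximation that runs in polynomial time, allows an arbitrary matroid, and needs no assumption on how rewards and sizes are correlated. The budget is not augmented. For $k$ matroids the ratio is $1/\beta_k-\epsilon$, where $\beta_k=k+2+\ln\beta_k$. The proof uses a reduction from a binary budget to a clock of polynomial length that loses only an $\epsilon$ fraction of the value. It also uses a stochastic domination property, which replaces the monotonicity usually required of a contention resolution scheme.

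## 1 Introduction

In the correlated stochastic knapsack problem, the size and reward of an item are revealed only after it is inserted, and the two may be correlated. Fukunaga et al. [8] introduced a version with a submodular objective to model diminishing returns. Yang et al. [14] improved their ratio, added a partition matroid, and allowed a policy to try items that might overflow the knapsack.

Both algorithms solve a linear program with variables for every unit of the budget, so they take pseudo-polynomial time. Both require an item's reward to be monotone in its size. We remove these restrictions, allow any number of general matroids, and improve the ratio.

### 1.1 Formal Problem Statement

There are $n$ items and an integer budget $B$. Item $i$ has an explicit list of outcomes. Outcome $\omega$ has probability $p_i(\omega)$, integer size $s_i(\omega)\ge0$ and reward $R_i(\omega)\in\{0,\dots,M\}$. Different items are independent, and all numbers are given in binary.

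A policy inserts distinct items one at a time and observes each outcome. Insertions cannot be cancelled. Once the total size exceeds $B$, the process ends and the last item earns nothing. The inserted set must be independent in each of $k\ge1$ matroids $\mathcal M_1,\dots,\mathcal M_k$, given by independence oracles. The free matroid gives the problem without side constraints.

The value of a run is $f(q)$, where $q(i)$ is the reward earned from item $i$, or $0$ if there is none. The function $f:\{0,\dots,M\}^n\to\mathbb R_{\ge0}$ is given by a value oracle. It is monotone and lattice-submodular, that is, $f(u)+f(v)\ge f(u\vee v)+f(u\wedge v)$. We write $\mathsf{OPT}$ for the best expected value of an adaptive policy.

### 1.2 Our Contributions

Let $\beta_k>1$ solve $\beta-\ln\beta=k+2$.

**Theorem 1.** For every fixed $\epsilon>0$, there is a randomized policy that runs in time polynomial in the input length and has expected value at least $(1/\beta_k-\epsilon)\,\mathsf{OPT}$.

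We have $1/\beta_1>0.2219$ and $1/\beta_2>0.1739$. For at most one matroid, the comparison is as follows.

| | Side constraint | Size–reward relation | Time | Ratio |
|---|---|---|---|---|
| Fukunaga et al. [8] | none | monotone | pseudo-polynomial | 0.1106 |
| Tang [13] | any matroid | monotone | pseudo-polynomial | 0.099 |
| Yang et al. [14] | partition matroid | monotone | pseudo-polynomial | 0.1967 |
| Theorem 1 | any matroid | arbitrary | polynomial | 0.2219 |

The first two rows concern a model that forbids any risk of overflow. Theorem 1 holds in that model too (Remark 3).

For large $k$ we have $\beta_k=k+\ln k+O(1)$. This is optimal up to a constant factor unless $\mathsf{NP}\subseteq\mathsf{BPP}$, because $k$-dimensional matching is hard to approximate within $k/(12+\epsilon)$ for large $k$ [11].

For additive objectives, our reduction also gives a polynomial-time $(1/2-\epsilon)$ approximation (Appendix B). Ma [12] obtained this ratio for sizes and budget given in unary.

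### 1.3 Eliminating Two Assumptions in Previous Work

The first assumption is a unary budget. The discretization of Gupta et al. [9] removes it at the cost of a further constant factor, as noted in [12, 13]. Rounding is delicate because an item may earn all its reward in an outcome that fills the knapsack almost exactly.

The second assumption is that a larger size means a larger reward. Earlier analyses use it to show that better outcomes for other items make a given item less likely to be kept, which permits the use of the FKG inequality. Our analysis never orders the outcomes of an item.

### 1.4 Our Techniques

To shorten the time axis, we represent a constant number of the largest sizes exactly and the sum of the others approximately. We then drop each item with probability $\epsilon$. It is likely that one of the largest items is dropped, and this pays for all rounding errors.

On the resulting clock we run the continuous greedy algorithm [1, 4] over Ma's time-indexed constraints [12]. We sample proposals from the fractional solution. As in [12], acceptance probabilities are attenuated so that all proposals are admitted equally often. An admitted proposal that fails a matroid test becomes a *phantom item*, a device due to Yang et al. [14]: it occupies the clock but is not inserted.

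This admission rule is not monotone, because an extra short item can block a long one and so free a later time. We prove instead that, *conditioned on the clock being free*, the admitted items and their outcomes are dominated by an independent sample. This lets us apply the matroid arguments of Chekuri, Vondrák and Zenklusen [5] to that sample. We also track the rounds of continuous greedy separately, so that earlier and more valuable rounds lose less to the matroids.

## 2 Other Related Works

**Stochastic Knapsack Problem.** Dean, Goemans and Vondrák [6] gave constant approximations for the uncorrelated additive problem. For correlated rewards, Gupta et al. [9] obtained $1/8$ and Ma [12] obtained $1/2-\epsilon$, both in pseudo-polynomial time.

**Submodular Maximization.** Continuous greedy gives $1-1/e$ under a matroid [4], and Asadpour and Nazerzadeh [1] extended it to items with random states. Contention resolution schemes [5, 7] round its output under several constraints at once. Tang [13] combined such schemes with the algorithm of [8]. The table evaluates his bound with the matroid scheme of [5].

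## 3 Preliminary

Subtracting a constant, we assume $f(0)=0$. We give reward $0$ to every outcome of size greater than $B$.

A *token* is a pair $(i,\rho)$ of an item and a reward. For a set $S$ of tokens, let $q_S(i)$ be the largest $\rho$ with $(i,\rho)\in S$, or $0$ if there is none. Put $g(S)=f(q_S)$. Since $q_{S\cup S'}=q_S\vee q_{S'}$ and $q_{S\cap S'}\le q_S\wedge q_{S'}$, the set function $g$ is monotone and submodular. We write $g(e\mid S)=g(S\cup\{e\})-g(S)$.

A random set $W$ is *dominated* by a random set $Y$ if they can be coupled so that $W\subseteq Y$. We use Harris's inequality [10]: if the elements of $Y$ are chosen independently and $\phi,\psi$ are nonincreasing set functions, then $\mathbb E[\phi(Y)\psi(Y)]\ge\mathbb E[\phi(Y)]\,\mathbb E[\psi(Y)]$.

### 3.1 Reduction to a Clock of Polynomial Length

Fix $\epsilon\in(0,1/2)$ and let $h=1+\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$. Let $F$ be the set of integers $c\,2^j\le B$ with integers $0\le c\le2n^2$ and $j\ge0$.

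Every integer $y\in[0,B]$ has some $y'\in F$ with $(1-n^{-2})y\le y'\le y$. If $y\le 2n^2$, take $y'=y$. Otherwise choose $j$ with $n^2\le y/2^j<2n^2$ and round $y$ down to a multiple of $2^j$.

Define the grid
$$G=\{P+y\le B:\ P\text{ is a sum of at most }h\text{ sizes from the input},\ y\in F\}.$$
It has polynomial size for fixed $\epsilon$. Let $\lfloor t\rfloor_G$ be the largest grid point not exceeding $t$.

The *clock problem* has positions $(t,d)\in G\times\{1,\dots,n\}$ in lexicographic order, followed by a terminal position. A clock policy begins at $(0,1)$. At a position $(t,d)$, it may wait until any later position, or start an unused item $i$ subject to the matroids. If that item has outcome $\omega$, there are two cases.

- If $t+s_i(\omega)>B$, the policy earns the token $(i,0)$ and moves to the terminal position.
- Otherwise the item is *rewarded*. The policy earns $(i,R_i(\omega))$ and moves to $(\lfloor t+s_i(\omega)\rfloor_G,\,d+1)$, or to the terminal position if $d=n$.

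The value is $g$ of the earned tokens. The counter $d$ ensures that every item advances the clock.

**Theorem 2.** Some clock policy has expected value at least $\mathsf{OPT}$. Conversely, a clock policy of expected value $V$ can be converted, with polynomial overhead, into a knapsack policy of expected value at least $(1-2\epsilon)V$.

*Proof.* Run an optimal knapsack policy on the clock without waiting. The coordinate $t$ never exceeds the capacity actually used. So every item that fits is rewarded, which proves the first claim.

For the converse, run the clock policy. Whenever it starts an item, *drop* that item independently with probability $\epsilon$. If the item is not dropped and the knapsack has not overflowed, insert it and report its outcome to the clock policy. Otherwise report a sampled outcome. The clock run has the correct distribution and is independent of the dropping coins.

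Fix this run. Let $s_1,s_2,\dots$ be the sizes of its rewarded items, and let $t_1,t_2,\dots$ be the grid points at which they start. Let $P_m$ be the sum of the $h$ largest of $s_1,\dots,s_m$ (all of them if $m\le h$), and let $Q_m$ be the sum of the rest. We claim that
$$t_m+s_m\ \ge\ P_m+(1-n^{-2})^{m-1}Q_m. \tag{1}$$

This is clear for $m=1$. If it holds for $m$, then $y=t_m+s_m-P_m$ is an integer in $[0,B]$, so
$$t_{m+1}\ge\lfloor P_m+y\rfloor_G\ge P_m+(1-n^{-2})y\ge P_m+(1-n^{-2})^mQ_m.$$
Add $s_{m+1}=(P_{m+1}-P_m)+(Q_{m+1}-Q_m)$ and use $Q_{m+1}\ge Q_m$. This gives (1) for $m+1$.

Since $t_m+s_m\le B$ and $m\le n$, inequality (1) implies
$$s_1+\dots+s_m\le B+Q_m/n.$$
If $m\le h$, then $Q_m=0$. Otherwise each of the $h$ largest sizes is at least $Q_m/n$, so dropping any one of those items brings the total down to at most $B$. At least $h-1$ of them differ from the $m$-th item. Hence the $m$-th item is inserted and fits with probability at least
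$$(1-\epsilon)\bigl(1-(1-\epsilon)^{h-1}\bigr)\ge1-2\epsilon.$$

Let $e_m$ be its token. By submodularity, the knapsack value is at least the sum of $g(e_m\mid\{e_1,\dots,e_{m-1}\})$ over the items that are inserted and fit. Taking expectations proves the claim. ∎

**Remark 3.** In [8, 13], an item may be inserted only if its largest possible size $\bar s$ fits. For that model, allow a start at $(t,d)$ only if $t+\bar s\le B$. In the conversion, also use a sampled outcome whenever insertion would be unsafe. Inequality (1) holds with the last size $s_m$ replaced by $\bar s$, so Theorem 2 still holds. The rest of the paper applies unchanged to the allowed starts.

## 4 Continuous Optimization Phase

From now on we work on the clock. Number its positions $1,\dots,T$, with $T+1$ terminal.

### 4.1 Target Function

An *action* $a$ consists of an item $\mathrm{item}(a)$ and a position $\mathrm{start}(a)\le T$. An outcome $\omega$ of that item determines a position $\mathrm{end}(a,\omega)>\mathrm{start}(a)$ and a token. For a set $Z$ of tokens, put
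$$w(a\mid Z)=\mathbb E_\omega\bigl[g(\mathrm{token}(a,\omega)\mid Z)\bigr].$$
This is nonnegative and nonincreasing in $Z$.

### 4.2 Stochastic Knapsack Constraints

Let $\mathcal P$ consist of the vectors $x\ge0$, indexed by actions, such that
$$\sum_{a:\ \mathrm{start}(a)\le u}x_a\Pr_\omega[\mathrm{end}(a,\omega)>u]\le1\qquad\text{for all }u\le T, \tag{2}$$
$$\sum_{a:\ \mathrm{item}(a)\in S}x_a\le\mathrm{rank}_j(S)\qquad\text{for all }j\le k\text{ and all item sets }S. \tag{3}$$
In particular, $x_a\le1$ and $\sum_ax_a\le n$. Matroid polytopes have polynomial-time separation oracles, so we can optimize linear functions over $\mathcal P$.

**Lemma 4.** There is $x^*\in\mathcal P$ such that $\sum_ax^*_a\,w(a\mid Z)\ge\mathsf{OPT}-g(Z)$ for every set $Z$ of tokens.

*Proof.* Take a clock policy of value at least $\mathsf{OPT}$, and let $x_a^*$ be the probability that it takes action $a$. In each run, at most one action occupies position $u$, and the started items are independent. This gives (2) and (3).

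The earned tokens $X^*$ satisfy $g(X^*)\le g(Z)+\sum_{e\in X^*}g(e\mid Z)$. Take expectations, noting that an item's outcome is independent of the decision to start it. ∎

### 4.3 Solving the Continuous Optimization Problem

Fix a rational stopping time $b\in(0,1]$, and a step $\delta=b/L$ with $L=\lceil(k+2)n/\epsilon\rceil$. We compute $x^1,\dots,x^L\in\mathcal P$ in turn, using the following notation.

- A *copy* is a pair $\sigma=(a,\ell)$ of an action and a *layer* $\ell=\ell(\sigma)$. Its rate is $r_\sigma=\delta x^\ell_a$.
- An *arc* is a pair $e=(\sigma,\omega)$ of a copy and an outcome of its item $i$. Its rate is $r_e=r_\sigma p_i(\omega)$.
- The *reference set* $Y$ contains each arc $e$ independently with probability $1-\exp(-r_e)$.

Copies and arcs inherit items, positions and tokens from their actions. We evaluate $g$ and $w$ on sets of arcs through their tokens. For a set $W$ of arcs, $W_{\le\ell}$ denotes its part in layers $1,\dots,\ell$.

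For $\sigma=(a,\ell)$, let $w_\sigma=\mathbb E[w(a\mid Y_{\le\ell-1})]$. This depends only on $x^1,\dots,x^{\ell-1}$. Choose $x^\ell$ to maximize $\sum_ax_aw_{(a,\ell)}$ over $\mathcal P$. We treat expectations over $Y$ as known, and Appendix A accounts for estimating them.

Put $\gamma_\ell=(1-\delta)^{\ell-1}$.

**Lemma 5.**
$$\sum_\sigma r_\sigma w_\sigma\gamma_{\ell(\sigma)}^k\ \ge\ \frac{1-e^{-(k+1)b}}{k+1}\,\mathsf{OPT}.$$

*Proof.* Let $v_\ell$ be the sum of $r_\sigma w_\sigma$ over layer $\ell$, and let $S_\ell=v_1+\dots+v_\ell$. Submodularity and $\Pr[e\in Y]\le r_e$ give $\mathbb E[g(Y_{\le\ell})]\le S_\ell$.

Averaging Lemma 4 over $Z=Y_{\le\ell-1}$ gives $v_\ell\ge\delta(\mathsf{OPT}-S_{\ell-1})$. By induction,
$$S_\ell\ge\bigl(1-(1-\delta)^\ell\bigr)\mathsf{OPT}=\mathsf{OPT}\sum_{m\le\ell}\delta\gamma_m.$$
The numbers $\gamma_\ell^k$ are nonnegative and nonincreasing. Summation by parts therefore gives
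$$\sum_\ell\gamma_\ell^kv_\ell\ \ge\ \mathsf{OPT}\sum_\ell\delta\gamma_\ell^{k+1}=\mathsf{OPT}\cdot\delta\,\frac{1-(1-\delta)^{(k+1)L}}{1-(1-\delta)^{k+1}}.$$
The numerator is at least $1-e^{-(k+1)b}$, and the denominator is at most $(k+1)\delta$. ∎

## 5 Rounding Phase

We first choose a priority order on the copies for each matroid. We then use these orders in an adaptive policy.

### 5.1 Contention Resolution for the Matroids

Fix a priority order for $\mathcal M_j$, and let $W$ be a set of arcs. Call a copy $\sigma$ *$j$-clear in $W$* if its item is not spanned in $\mathcal M_j$ by the items of those arcs of $W$ whose copies have strictly higher priority. This event is nonincreasing in $W$. Let $c_j(\sigma)$ be the probability that $\sigma$ is $j$-clear in $Y$.

The next lemma is a layered form of the correlation gap argument in [5].

**Lemma 6.** Let $z_\sigma\ge0$ be any weights, and give higher priority to larger weights, with ties broken arbitrarily. Then
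$$\sum_\sigma r_\sigma z_\sigma c_j(\sigma)\ \ge\ (1-\delta n)\sum_\sigma r_\sigma z_\sigma\gamma_{\ell(\sigma)}.$$

*Proof.* The vector $z$ is a nonnegative combination of indicators of initial segments of the order. It therefore suffices to treat the indicator of one such segment $U$.

Let $I_\ell$ be the set of items of those arcs of $Y$ whose copies lie in $U$ and have layer at least $\ell$. Put $D_\ell=\mathbb E[\mathrm{rank}_j(I_\ell)]$, so that $D_{L+1}=0$.

First reveal the copies of $U$ in priority order. The rank grows at $\sigma$ exactly when $\sigma$ is $j$-clear and $Y$ contains an arc of $\sigma$. These events are independent, and the second has probability at most $r_\sigma$. Hence
$$D_1\le\sum_{\sigma\in U}r_\sigma c_j(\sigma).$$

Next reveal the layers from $L$ down to $1$. Let $\rho_\ell$ be the total rate of $U$ in layer $\ell$. Given $I_{\ell+1}$, let $\mu$ be the part of this rate whose items lie outside the span of $I_{\ell+1}$. Constraint (3) gives
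$$\rho_\ell-\delta\,\mathrm{rank}_j(I_{\ell+1})\le\mu\le\delta n.$$
Layer $\ell$ increases the rank with probability $1-e^{-\mu}\ge(1-\delta n)\mu$. Thus
$$D_\ell\ge(1-\delta)D_{\ell+1}+(1-\delta n)\rho_\ell.$$
Unrolling gives $D_1\ge(1-\delta n)\sum_\ell\gamma_\ell\rho_\ell$, as required. ∎

For $j=1,\dots,k$ in turn, choose the order for $\mathcal M_j$ using the weights
$$z^j_\sigma=w_\sigma\,\gamma_{\ell(\sigma)}^{k-j}\prod_{j'<j}c_{j'}(\sigma).$$
Each application of Lemma 6 replaces one factor $\gamma_{\ell(\sigma)}$ by $c_j(\sigma)$. After $k$ applications,
$$\sum_\sigma r_\sigma w_\sigma\prod_{j=1}^kc_j(\sigma)\ \ge\ (1-\delta n)^k\sum_\sigma r_\sigma w_\sigma\gamma_{\ell(\sigma)}^k. \tag{4}$$

### 5.2 Rounding Algorithm

Sort the copies by start position, with a fixed rule for ties. The words *earlier* and *later* refer to this scan order. Set
$$\lambda=\frac1{1+b},\qquad q_\sigma=(1-\delta)r_\sigma,$$
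$$A_\sigma=1-\lambda\sum_{\sigma'\text{ earlier than }\sigma}q_{\sigma'}\Pr_\omega[\mathrm{end}(\sigma',\omega)>\mathrm{start}(\sigma)].$$
Summing (2) over the layers gives $A_\sigma\ge1-\lambda b=\lambda$.

> **Algorithm 1.**
> 1. *Propose* each copy $\sigma$ independently with probability $q_\sigma$. Set $u\leftarrow1$.
> 2. Scan the copies. If $\sigma$ is proposed and $u\le\mathrm{start}(\sigma)$, *admit* it with probability $\lambda/A_\sigma$. When $\sigma$ is admitted:
>    - Let $C$ consist of the copies already played and all later proposed copies.
>    - For each $j$, test that $\mathrm{item}(\sigma)$ is not spanned in $\mathcal M_j$ by the items of the copies in $C$ with higher $j$-th priority.
>    - If all tests pass, *play* $\sigma$: wait until $\mathrm{start}(\sigma)$, start its item and observe $\omega$.
>    - Otherwise treat $\sigma$ as a phantom and sample $\omega$.
>    - In either case, set $u\leftarrow\mathrm{end}(\sigma,\omega)$.

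**Theorem 7.** Algorithm 1 is a feasible clock policy. Its expected value is at least
$$\frac{(1-\delta n)^2}{1+b}\sum_\sigma r_\sigma w_\sigma\prod_{j=1}^kc_j(\sigma).$$

We check feasibility first. When a played copy $\sigma$ is tested, every other copy that is ever played belongs to $C$. So in each matroid, no played copy has its item spanned by the played copies of higher priority. The played items are therefore distinct and independent.

In particular, every admitted copy receives a fresh outcome, whether it is played or not. For the analysis we may therefore draw an independent outcome $\omega_\sigma$ for every copy in advance. We call the arc $(\sigma,\omega_\sigma)$ proposed, admitted or played when $\sigma$ is. Define
$$W_\sigma=\{\text{admitted arcs earlier than }\sigma\}\cup\{\text{proposed arcs later than }\sigma\}.$$
The value bound follows from two lemmas.

**Lemma 8.** Each copy $\sigma$ is admitted with probability exactly $\lambda q_\sigma$.

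**Lemma 9.** Conditioned on $\sigma$ being admitted, $W_\sigma$ is dominated by $Y$.

*Proof of Lemma 8.* We use induction along the scan. When $\sigma$ is reached, $u>\mathrm{start}(\sigma)$ holds exactly when an earlier admitted arc ends after $\mathrm{start}(\sigma)$. There is at most one such arc. By induction, $\Pr[u\le\mathrm{start}(\sigma)]=A_\sigma$. Earlier admissions do not depend on whether $\sigma$ is proposed. So $\sigma$ is admitted with probability $A_\sigma\cdot q_\sigma\cdot\lambda/A_\sigma$. ∎

The proof of Lemma 9 accounts for each arc when it *ends*, in the spirit of time reversal arguments for queues.

*Proof of Lemma 9.* Form a sequence of steps as follows. For each position $v=1,\dots,T$, first list an *end step* for every arc ending at $v$. Then list a *start step* for every copy starting at $v$, in scan order. A copy's admission is decided at its start step.

At any point between steps, let $H$ be the set of arcs admitted so far. Let $K$ be the deterministic set of arcs whose end steps have passed. Call the run *free* if $H\subseteq K$. Just before the start step of $\sigma$, this is the condition $u\le\mathrm{start}(\sigma)$.

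At every point,
$$\Pr[\text{free}]\ge1-\lambda b=\lambda. \tag{5}$$
To see this, consider the arcs whose start steps have passed but whose end steps have not. During the end steps of $v$, they are all counted by constraint (2) at $v-1$. During its start steps, they are all counted by (2) at $v$. Their total rate is thus at most $b$. By Lemma 8, an arc $e$ is admitted with probability at most $\lambda r_e$, and (5) follows.

*Claim: at every point, the law of $H$ conditioned on the run being free is dominated by $Y\cap K$.*

Initially $H$ is empty. We check that each step preserves the claim.

*Case 1: a start step.* The run is free afterwards exactly when it was free before and the copy is not admitted. Given that it was free, admission is independent of $H$. So neither the conditional law of $H$ nor the set $K$ changes.

*Case 2: the end step of an arc $e$.* Let $K$ denote the set before the step. The event that the run is free afterwards is the disjoint union of
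$$E_0=\{\text{free before the step}\}\qquad\text{and}\qquad E_1=\{e\text{ was admitted}\}.$$
By (5), the conditional probability of $E_1$ is at most
$$\frac{\lambda r_e}{\lambda+\lambda r_e}=\frac{r_e}{1+r_e}\le1-\exp(-r_e). \tag{6}$$

Given $E_0$, the set $H$ is dominated by $Y\cap K$ by induction. Given $E_1$, nothing has been admitted since $e$. So $H\setminus\{e\}$ has the law that $H$ had just before the start step of $e$, conditioned on the run being free then. By induction, this is also dominated by $Y\cap K$.

Now build the coupling. First choose between $E_0$ and $E_1$, and then use the corresponding coupling with $Y\cap K$. The resulting set $Y\cap K$ has the same law in both cases, so it is independent of the choice. Put $e$ into $Y$ whenever $E_1$ is chosen. When $E_0$ is chosen, put it in with an independent coin that brings its total probability to $1-\exp(-r_e)$. Such a coin exists by (6). This produces the product law on $K\cup\{e\}$ and proves the claim.

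Finally, condition on $\sigma$ being admitted. By the claim, the earlier admitted arcs are dominated by the part of $Y$ on earlier copies. The later proposed arcs are independent of those arcs, of the conditioning, and of one another.

For a later copy $\sigma'$, its arcs in $Y$ can be generated by drawing a Poisson$(r_{\sigma'})$ number of independent outcomes. Since $r_{\sigma'}\le\delta$, we have $q_{\sigma'}\le1-\exp(-r_{\sigma'})$. Keeping the first draw with a suitable probability therefore reproduces the proposal of $\sigma'$ inside $Y$. Combining these independent couplings proves the lemma. ∎

*Proof of Theorem 7.* Let $X$ be the set of played arcs. If $\sigma$ is played, every other arc of $X$ lies in $W_\sigma$. If $\sigma$ is admitted and is $j$-clear in $W_\sigma$ for all $j$, then it is played.

For $\sigma=(a,\ell)$, define
$$\phi_\sigma(W)=w(a\mid W_{\le\ell})\prod_{j=1}^k\mathbf 1[\sigma\text{ is }j\text{-clear in }W].$$
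Expand $g(X)$ as a sum of marginal values in order of increasing layer. By submodularity, the term of a played arc $e$ of $\sigma$ is at least $g(e\mid(W_\sigma)_{\le\ell})$. The outcome $\omega_\sigma$ is independent of the pair consisting of $W_\sigma$ and the admission of $\sigma$. Lemma 8 therefore gives
$$\mathbb E[g(X)]\ge\sum_\sigma\lambda q_\sigma\,\mathbb E[\phi_\sigma(W_\sigma)\mid\sigma\text{ admitted}].$$

Every factor of $\phi_\sigma$ is nonnegative and nonincreasing. By Lemma 9 and then Harris's inequality,
$$\mathbb E[\phi_\sigma(W_\sigma)\mid\sigma\text{ admitted}]\ \ge\ \mathbb E[\phi_\sigma(Y)]\ \ge\ \mathbb E[w(a\mid Y_{\le\ell})]\prod_jc_j(\sigma).$$

Layer $\ell$ of $Y$ is empty with probability at least $1-\delta n$, independently of the other layers. Hence $\mathbb E[w(a\mid Y_{\le\ell})]\ge(1-\delta n)w_\sigma$. Since also $q_\sigma\ge(1-\delta n)r_\sigma$, the theorem follows. ∎

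*Proof of Theorem 1.* Our choice of $L$ gives $(1-\delta n)^{k+2}\ge1-\epsilon$. Combining Theorem 7, inequality (4), Lemma 5 and Theorem 2 gives a knapsack policy of expected value at least
$$(1-3\epsilon)\,\frac{1-e^{-(k+1)b}}{(k+1)(1+b)}\,\mathsf{OPT}.$$
At $b=(\ln\beta_k)/(k+1)<1$, the fraction equals
$$\frac{1-1/\beta_k}{k+1+\ln\beta_k}=\frac{1-1/\beta_k}{\beta_k-1}=\frac1{\beta_k}.$$
Rounding $b$ to a rational number and estimating the expectations (Appendix A) lose another $O(\epsilon)\,\mathsf{OPT}$. Rescaling $\epsilon$ gives the stated ratio.

For input length $N$, there are $N^{O(\epsilon^{-1}\log(1/\epsilon))}$ arcs, and every step takes time polynomial in that bound. ∎

## 6 Conclusion

We improved the ratio of Yang et al. from $0.1967$ to $0.2219$, with a policy that runs in polynomial time and allows any matroid and any correlation between size and reward. Theorem 2 does not depend on our rounding, so any better algorithm for the clock problem also transfers to binary budgets. Our result does not close the gap to the ratio $1/2$ for additive objectives, which Yang et al. posed as an open problem.

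## A Missing Proofs

We show that estimates of $w_\sigma$ and $c_j(\sigma)$ suffice. Delete all items that are loops in some matroid. Inserting any single remaining item is a feasible policy, so $0\le w(a\mid Z)\le\mathsf{OPT}$. For a given $Z$, this value can be computed exactly by summing over the listed outcomes.

Let $\eta=\epsilon/(k^2n)$. Estimate each $w_\sigma$ and $c_j(\sigma)$ when it is needed, using fresh samples of the layers already computed. By Hoeffding's inequality, polynomially many samples make all errors at most $\eta\,\mathsf{OPT}$ and $\eta$, respectively, with probability at least $1-\epsilon$. Polynomially many bits of precision suffice for the sampling probabilities. Condition on these error bounds.

Since $\sum_ax_a\le n$, each $x^\ell$ is within $2n\eta\,\mathsf{OPT}$ of optimal for the true weights. So Lemma 5 holds with $(1-2n\eta)\mathsf{OPT}$ in place of $\mathsf{OPT}$.

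Lemma 6 holds for arbitrary weights, so we apply it to the estimates of $z^j_\sigma$. These have error at most $k\eta\,\mathsf{OPT}$, and $\sum_\sigma r_\sigma\le n$. Each application loses at most $2nk\eta\,\mathsf{OPT}$. Thus (4) holds up to an additive $2\epsilon\,\mathsf{OPT}$.

Theorem 7 holds for any $x^1,\dots,x^L\in\mathcal P$ and any priority orders, and the numbers $A_\sigma$ are computed exactly. So the policy is always feasible, and the total loss is $O(\epsilon)\,\mathsf{OPT}$.

## B Additive Objectives

**Corollary 10.** Suppose $f$ is additive, the items are partitioned into groups, and at most one item per group may be inserted. For every fixed $\epsilon>0$, there is a polynomial-time $(1/2-\epsilon)$ approximation.

*Proof.* We apply the local ratio method for interval scheduling [2, 3] to the clock. Sort the actions by start position and put $w_a=w(a\mid\emptyset)$. For $a'$ equal to or later than $a$, say that $a$ *blocks* $a'$ if their items share a group or $\mathrm{end}(a,\omega)>\mathrm{start}(a')$. Let $\kappa(a,a')$ be the probability of this event over $\omega$, so that $\kappa(a,a)=1$. Going backwards, set
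$$y_a=\max\Bigl\{0,\ w_a-\sum_{a'\text{ later than }a}\kappa(a,a')\,y_{a'}\Bigr\}.$$

Going forwards, play every action with $y_a>0$ that is not blocked by an earlier played action. A played action satisfies $w_a=\sum_{a'}\kappa(a,a')y_{a'}$, where the sum runs over $a$ and all later actions. In every run, each action with $y_{a'}>0$ is blocked by some played action, possibly itself. So the expected value is at least $\sum_{a'}y_{a'}$.

On the other hand, every action satisfies $w_a\le\sum_{a'}\kappa(a,a')y_{a'}$. Constraints (2) and (3) give $\sum_ax_a^*\kappa(a,a')\le2$ for each $a'$. Lemma 4 with $Z=\emptyset$ now yields $\mathsf{OPT}\le2\sum_{a'}y_{a'}$. Theorem 2 completes the proof. ∎
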